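# On the Exact Solution of Stochastic Mixed Integer Programs with Piecewise Linear Submodular Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU Lagrangian cuts treat nonconvex recourse by placing breakpoints on individual first-stage variables. We show that for piecewise linear submodular recourse, the number of breakpoints needed grows only logarithmically in the inverse accuracy, even when the concave kinks are not parallel to the axes. This yields an exact polynomial-time algorithm for two-stage stochastic mixed integer programs with rational data under the following conditions. The first stage has bounded variables and monotone two-variable constraints, and its integer ranges are counted in unary. Each recourse function is a sum of submodular terms. Each term is the finite value function of a linear program, or a continuous function with listed affine pieces, or a lower semicontinuous function of a fixed number of variables with listed affine pieces. Terms of the first two kinds may involve all first-stage variables. We also show that the lists cannot be dropped: without them, the problem is NP-hard with one first-stage variable and one binary recourse variable per scenario.

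**Key words:** Stochastic Mixed Integer Programming; ReLU Lagrangian Cuts; Submodular Minimization; Cutting Plane.

## 1. Introduction

This paper concerns the two-stage stochastic mixed integer program (SMIP)

$$v^*=\min\Big\{c^\top x+\sum_{s\in[N]}p_sQ_s(x):\ Ax\ge b,\ x\in\mathcal B\cap(\mathbb Z^{n_1}\times\mathbb R^{n_2})\Big\},\tag{1}$$

where $n=n_1+n_2$ and $\mathcal B=\prod_{i\in[n]}[0,B_i]$ with all $B_i>0$. Scenario $s$ has probability $p_s>0$ and recourse function

$$Q_s(x)=\min\{(q^s)^\top y:\ W^sy\ge h^s-T^sx,\ y\in\mathbb Z^{m_1}\times\mathbb R^{m_2}\}.$$

A function $f:\mathcal B\to\mathbb R\cup\{+\infty\}$ is *submodular* if $f(x)+f(x')\ge f(x\wedge x')+f(x\vee x')$ for all $x,x'$. Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. We fix an integer $k\ge2$ and work under two assumptions.

**Assumption 1.** The data are rational and $v^*$ is finite. Each row of $A$ has at most one positive entry and at most one negative entry.

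**Assumption 2.** Each $Q_s$ is given on $\mathcal B$ as a sum of submodular terms of the following kinds.

- A *convex term* is the value function of a linear program (LP) whose right-hand side is affine in $x$. It is finite on $\mathcal B$.
- A *listed term* is continuous. It is given by full-dimensional polytopes, called pieces, that cover $\mathcal B$ and have disjoint interiors, with an affine function on each piece.
- A *local term* depends on at most $k$ variables. It is given as $\min\{\ell_j(x):x\in P_j\}$ for a list of polytopes $P_j$ and affine functions $\ell_j$, and equals $+\infty$ outside the polytopes.

Polytopes are given by inequalities. The *size* of an instance is the encoding length of all these data plus $\sum_{i\le n_1}B_i$. Integer ranges have to be counted in unary, since otherwise even feasibility is NP-complete (Lagarias 1985, Hochbaum and Naor 1994).

Convex and listed terms may involve all $n$ variables. Local terms may jump and may be infinite, so relatively complete recourse is not required. Our main result is that under these assumptions, (1) can be solved exactly in time polynomial in the size.

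### 1.1. Related literature

Zou et al. (2019) show that Lagrangian cuts are tight for binary states. For continuous states, Ahmed et al. (2022) use nonconvex cuts. Zhang and Sun (2022) prove iteration bounds for such methods that are of order $\varepsilon^{-n}$ in the accuracy $\varepsilon$.

Deng and Xie (2024), the starting point of this paper, split each first-stage variable at a breakpoint using two ReLU functions and one binary sign variable. They prove that the resulting cuts are tight and give multipliers in closed form. Yang and Yang (2025) accumulate similar binary variables in a lifted state. Bansal and Küçükyavuz (2026) normalize the ReLU dual, and Zhang and Jiang (2026) use nonlinear multipliers in dual decomposition. These methods cover far more models than Assumption 2 does, but they have no polynomial bound for reaching an exact optimum.

Submodular minimization over a finite box takes polynomial time (Grötschel et al. 1988). Over a continuous box, Bach (2019) and Axelrod et al. (2020) discretize each variable. Their running times are polynomial in $1/\varepsilon$, and hence exponential at the accuracy needed for an exact answer.

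Exact algorithms are known in special cases. Bodirsky et al. (2022) treat *piecewise linear homogeneous* submodular functions. There, every affine piece is a constant or a multiple of one variable, and regions are defined by comparing two such expressions. Bunton and Tabuada (2022) and Han et al. (2022) treat problems with indicator variables. They need the objective to be jointly submodular in the continuous and binary variables, and tractable once the binary variables are fixed. Assumption 2 asks only that the value functions be submodular. We know of no published exact polynomial algorithm for general piecewise linear submodular terms.

We use two established tools. One is the greedy inequality of Edmonds (1970) and Lovász (1983). The other is the idea of deducing implications between binary variables from low-accuracy solves (Iwata et al. 2001, Dadush et al. 2021).

### 1.2. Summary of contributions

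1) We prove that the near-optimal points on any concave kink of a listed submodular term lie close together, in a seminorm determined by the kink. An oblique kink therefore needs fine breakpoints in only one place.

2) We derive cuts in the sign variables of the ReLU lifting, together with a rule for adding breakpoints. Both need only LPs. For continuous problems with $m$ concave kinks, the rule adds $O(m^3n^5)$ breakpoints per bit of accuracy.

3) We give an exact polynomial-time algorithm for (1) under Assumptions 1 and 2. It also applies to multistage programs of the same kind on an explicit scenario tree.

4) We prove NP-hardness when the lists of pieces are replaced by formulations with one binary recourse variable per scenario.

*Organization.* Section 2 reduces (1) to a continuous problem and studies its kinks. Section 3 develops the cuts and the breakpoint rule. Section 4 gives the algorithm, Section 5 the hardness result, and Section 6 concludes. Proofs are in Appendix A.

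*Notation.* We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$, applied coordinatewise to vectors. Vectors are ordered coordinatewise. A sublattice is a set closed under $\wedge$ and $\vee$.

## 2. ReLU Breakpoints and Ridges

### 2.1. Preliminary: reduction to a continuous problem

**Example 1.** Let $x$ be a vector of component capacities, and let all coefficients below be nonnegative and scenario dependent. The negative assembly revenue $-r\min\{d,\alpha_1x_1,\dots,\alpha_nx_n\}$ is a convex term. The cost $\min_j\{f_j+r_jw^\top x\}$ of the cheapest shipping contract is a listed term. The batch shortage cost $q\lceil(d-x_i)^+\rceil$ is a local term. All three are submodular. ⋄

Write each row of $Ax\ge b$ and each integrality restriction as a local term with values $0$ and $+\infty$. These terms are submodular by Assumption 1. Then replace every local term $g$ by

$$g^\rho(x)=\min_w\{g(w)+\rho\|w-x\|_1\}.$$

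This is the ReLU Lagrangian function of Deng and Xie (2024) with all multipliers equal to $-\rho$. Their exact penalty argument gives the next result.

**Proposition 1.** Under Assumptions 1 and 2, problem (1) reduces in polynomial time to

$$v^*=\min_{x\in[0,1]^n}F(x),\tag{2}$$

where $F$ is a sum of submodular convex terms and submodular listed terms. After rescaling, every optimal solution of (2) is optimal for (1).

*Proof.* See Appendix A.1. □

We work with (2) until the end of Section 4.

### 2.2. Breakpoints and sign variables

A *grid* divides the range of each $x_i$ into $\tau_i$ consecutive closed intervals. A *cell* is a product of one interval per coordinate. We identify a cell $C$ with its index vector $(C_1,\dots,C_n)\in\prod_i[\tau_i]$. Its *sign vector* $z(C)$ has entries

$$z_{i,\alpha}(C)=\begin{cases}1,&C_i\ge\alpha,\\0,&C_i<\alpha.\end{cases}$$

Thus $z_{i,1}=1$ and $z_{i,\tau_i+1}=0$ are constants. The remaining entries are the binary variables that linearize the ReLU functions at the breakpoints.

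Fixing these variables leaves the value

$$G(C)=\min_{x\in C}F(x).$$

The function $G$ is submodular on the cells of any grid. Indeed, $x\in C$ and $x'\in C'$ imply $x\wedge x'\in C\wedge C'$ and $x\vee x'\in C\vee C'$.

If $F$ were convex on every cell, we could evaluate $G$ by linear programming and minimize it by known algorithms. However, no finite grid removes a concave kink such as that of $\min\{x_1+x_2-1,0\}$. In general, refining the grid reduces the effect of a kink only slowly.

**Example 2.** Let $F$ be the sum of $-|x_1-x_2|$ and $|x_1-x_2|$, so that $v^*=0$. With $J$ interior breakpoints in total, some cell contains a square $[t,t+h]^2$ with $h\ge1/(J+1)$. At the center of this square, the second term is zero, and the convex envelope of the first term over the cell is at most $-h$. Convexifying term by term on cells therefore needs $\Omega(1/\varepsilon)$ breakpoints for accuracy $\varepsilon$. ⋄

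In this example the whole kink consists of optimal points. The first term is not submodular, and we show next that submodular terms cannot behave this way.

### 2.3. Ridges

**Definition 1 (Ridges).** Let $P,P'$ be pieces of a listed term $f$, with different affine functions $\ell,\ell'$. The set $R=P\cap P'$ is a *ridge* if it has dimension $n-1$ and $f=\min\{\ell,\ell'\}$ near its relative interior. We write $\ell(x)-\ell'(x)=a_R^\top x-b_R$.

Let $m$ be the total number of ridges, counted separately for each term. All ridges can be found in polynomial time. Convex terms contribute none, however many affine pieces they have.

**Proposition 2.** For every ridge $R$, we have $a_R\ge0$, possibly after exchanging $\ell$ and $\ell'$. Moreover, all $w,w'\in R$ satisfy

$$\sum_{i\in[n]}a_{R,i}|w_i-w'_i|\le2\big(F(w)+F(w')-2v^*\big).\tag{3}$$

*Proof.* See Appendix A.2. □

On a cell with side lengths $h$, the nonconvexity caused by $R$ is at most $a_R^\top h$. Inequality (3) measures distance with the same weights. As a result, the size of the coefficients enters our bounds only through a logarithm.

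## 3. Cuts in the Sign Variables

### 3.1. Evaluating a cell by linear programming

Fix a cell $C$ with side lengths $h$. For a full-dimensional polytope $K\subseteq C$, let

$$e(K)=\sum_{R:\,R\cap K\ne\emptyset}a_R^\top h.$$

Define a convex function $F_K$ from $F$ as follows. Keep the convex terms. Replace each listed term by the maximum of the affine functions of those pieces whose interiors meet the interior of $K$.

**Lemma 1.** We have $F\le F_K\le F+e(K)$ on $K$.

*Proof.* See Appendix A.3. □

Proposition 2 is useful only at points of small objective value. The next procedure therefore discards ridges that meet $C$ only at expensive points.

**Algorithm 1** (evaluation of a cell $C$ with cutoff $u$).

1. Set $K=C$.
2. Let $K'=\{x\in K:F_K(x)\le u+e(K)\}$. If $K'$ has empty interior, report failure.
3. If $e(K')<e(K)$, set $K=K'$ and go to Step 2.
4. Return $K'$, $e=e(K')$ and $\widetilde G=\min_{x\in K'}F_K(x)$.

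**Proposition 3.** Algorithm 1 runs in polynomial time and fails only if $G(C)\ge u$. If it does not fail, then

$$G(C)\le\widetilde G\le G(C)+e\qquad\text{and}\qquad F\le u+e\ \text{ on }K'.$$

*Proof.* See Appendix A.4. □

### 3.2. Chain cuts

The usual greedy cut for $G$ evaluates every cell on a maximal chain. The evaluation errors add up along the chain, and refining the grid makes the chain longer. Refinement alone therefore does not control the error of the cut.

We avoid this by evaluating a coarser grid, chosen afresh for each chain. Its size depends only on $m$ and $n$. Set

$$\bar\nu=n(4m+2),\qquad\delta=\frac1{2n^2(\bar\nu+1)}.$$

Let $\mathcal D$ be a set of cells defined by inequalities $z_{i,\alpha}\le z_{j,\beta}$ between entries of the sign vector. Such a set is a sublattice. Let $P(\mathcal D)$ be the polytope defined by these inequalities and by $1=z_{i,1}\ge z_{i,2}\ge\dots\ge z_{i,\tau_i+1}=0$ for all $i$.

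Take $\hat z\in P(\mathcal D)$. Rounding $\hat z$ at a uniformly random threshold writes it as a convex combination of the sign vectors of a chain in $\mathcal D$. Extend this chain to a maximal chain

$$C^0<C^1<\dots<C^\mu$$

of $\mathcal D$. This takes polynomial time: contract the strong components of the digraph of inequalities and sort them topologically.

For each ridge $R$, a cell lies strictly below the hyperplane $a_R^\top x=b_R$, meets it, or lies strictly above it. Since $a_R\ge0$, this status changes at most twice along the chain. So the chain splits into at most $2m+1$ *runs* of consecutive cells on which every status is constant. The *box* of a run extends from the lower corner of its first cell to the upper corner of its last cell.

**Definition 2 (Coarse Grid).** The coarse grid has as breakpoints $0$, $1$ and the corner coordinates of the boxes of the runs. For a cell $C$, let $\pi(C)$ be the coarse cell that contains it.

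Let $\widehat C^0<\dots<\widehat C^\nu$ be the distinct cells among the $\pi(C^p)$. Each coordinate has at most $4m+2$ interior coarse breakpoints, so $\nu\le\bar\nu$. By construction, $\pi(C^p)$ lies in the box of the run of $C^p$.

For $r\in[\nu]$, let $p(r)$ be the first index with $\pi(C^{p(r)})=\widehat C^r$. Choose a sign variable $z_{\iota(r)}$ that equals $0$ at $C^{p(r)-1}$ and $1$ at $C^{p(r)}$.

**Algorithm 2** (separation of $\hat z$, with target $v$ and scale $M>0$). Apply Algorithm 1 with $u=v+2M$ to each $\widehat C^r$, obtaining $e_r$ and $\widetilde G_r$. Return the first outcome that applies.

1. *Abort*, if some evaluation fails.
2. *Refine*, if $e_r>\delta M$ for some $r$.
3. *Witness*, if $\widetilde G_r\le v+M/(2n^2)$ for some $r$.
4. Otherwise, return the *chain cut*

$$\widetilde G_0+\sum_{r\in[\nu]}(\widetilde G_r-\widetilde G_{r-1})\,z_{\iota(r)}\le v+\frac M{2n^2}.\tag{4}$$

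**Proposition 4.** Algorithm 2 has the following properties.

(i) It aborts only if $G(C)\ge v+2M$ for some $C\in\mathcal D$.

(ii) If it returns *witness*, then some cell $C$ with $C^0\le C\le C^\mu$ has $G(C)\le v+M/(2n^2)$. This cell need not belong to $\mathcal D$.

(iii) If it returns (4), then $\hat z$ violates (4), and $z(C)$ satisfies (4) for every $C\in\mathcal D$ with $G(C)\le v$.

*Proof.* See Appendix A.5. □

### 3.3. Adding breakpoints

Suppose that the outcome is *refine*. Take a coarse cell with $e_r>\delta M$, its polytope $K'$ from Algorithm 1, and a run whose box contains it. Consider all triples $(R,i,I)$ in which $R$ is a ridge meeting $K'$, $i\in[n]$, and $I$ is the $i$th side of the first or last cell of the run.

**Breakpoint rule.** Choose a triple that maximizes $a_{R,i}|I|$, where $|I|$ is the length of $I$. Add the midpoint of $I$ as a breakpoint of $x_i$.

Let $\bar a\ge1$ be an upper bound on the entries of all the vectors $a_R$.

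**Proposition 5.** Start with the breakpoints $\{0,\frac12,1\}$ in each coordinate. Consider any sequence of calls to Algorithm 2 with $v\le v^*$ and $M>\eta>0$, in which the rule is applied after each *refine*. The number of breakpoints added is at most

$$J(\eta)=\frac{28m^2n^2}{\delta}\left\lceil\log_2\Big(2+\frac{2mn\bar a}{\delta\eta}\Big)\right\rceil.$$

*Proof.* See Appendix A.6. □

## 4. An Exact Algorithm

We first show how to compare $v^*$ with a target $v$, up to a tolerance $\eta>0$. We maintain a sublattice $\mathcal D$ that contains every cell with $G(C)\le v$. To *exclude* a quadruple $(i,\alpha,j,\beta)$ is to remove from $\mathcal D$ all cells with $C_i\ge\alpha$ and $C_j\le\beta$. This adds the inequality $z_{i,\alpha}\le z_{j,\beta+1}$.

**Algorithm 3** (comparison of $v^*$ with $v$).

1. Start with the breakpoints $\{0,\frac12,1\}$ in each coordinate. Choose $M_0>\max\{\eta,\max F-v\}$ of polynomial encoding length.
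2. Let $\mathcal D$ be the set of all cells, and let $M=M_0$.
3. For each $i,j\in[n]$, $\alpha\in[\tau_i]$ and $\beta\in[\tau_j]$, let $\mathcal D'=\{C\in\mathcal D:C_i\ge\alpha,\ C_j\le\beta\}$. Run the ellipsoid method on
$$\operatorname{conv}\{z(C):C\in\mathcal D',\ G(C)\le v\}.\tag{5}$$
Separate points outside $P(\mathcal D')$ by its defining inequalities, and points inside it by Algorithm 2 applied to $\mathcal D'$. Stop at the first of the following events.
   - *Abort:* return "$v^*\le v+\eta$."
   - *Refine:* apply the breakpoint rule. If more than $J(\eta)$ breakpoints have now been added, return "$v^*\le v+\eta$." Otherwise go to Step 2.
   - *Witness:* go to the next quadruple.
   - The set (5) is shown to be empty: exclude the quadruple and go to the next one.
4. If $\mathcal D=\emptyset$, return "$v^*>v$."
5. Halve $M$. If $M>\eta$, go to Step 3. Otherwise return "$v^*\le v+\eta$."

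The reason for halving $M$ is that every surviving cell is built from $n^2$ witnesses by meets and joins. When $v^*\ge v$, submodularity then bounds its value by $v+M/2$.

**Proposition 6.** Algorithm 3 returns a true statement. Its running time is polynomial in the encoding lengths of (2), $v$ and $\eta$.

*Proof.* See Appendix A.7. □

Bisection on $v$ and rational rounding now give the main result.

**Theorem 1.** Fix $k$. Under Assumptions 1 and 2, the optimal value and an optimal solution of (1) can be computed exactly, in deterministic time polynomial in the size of the instance.

*Proof.* See Appendix A.8. □

The number of first-stage variables, the number of scenarios and the terms themselves are all part of the input. The parameter $k$ enters only through Proposition 1.

The theorem makes no use of how the terms are grouped into scenarios. The next two statements are therefore special cases.

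**Corollary 1.** A sum of continuous piecewise linear submodular functions, each given by a list of rational pieces, can be minimized exactly over a rational box in polynomial time. Each function may depend on any number of variables.

**Corollary 2.** Consider a feasible multistage SMIP with rational data and bounded states on an explicitly given scenario tree. Minimize out the local variables of each node, and view its cost as a function of its own state and its parent's state. If these costs satisfy Assumption 2, the program can be solved exactly in polynomial time, with integer state ranges counted in unary.

For Corollary 2, take the states of all nodes together as the vector $x$.

## 5. Recourse Functions Without Listed Pieces

A recourse function with one binary variable is the minimum of two convex functions. One might hope that this description could replace a list of pieces. It cannot, unless P = NP.

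**Theorem 2.** Deciding whether $v^*\le0$ in (1) is NP-hard when the recourse functions are given by their formulations. This holds even if the first stage is one continuous variable in an interval, every $Q_s$ is finite and continuous, and each scenario has at most one integer variable, which is binary.

*Proof.* See Appendix A.9. □

Every function of one variable is submodular. These instances are hard because two LP value functions can cross exponentially often, which creates exponentially many ridges. The proof uses the sawtooth expansion of $x^2$ from Yarotsky (2017). Sugishita and Carvalho (2025) also encode many binary choices in one continuous variable, in the setting of bilevel programming.

## 6. Conclusion

For submodular terms, coordinate breakpoints are enough to handle oblique kinks, because the near-optimal part of each ridge is small. Together with chain cuts, this solves the SMIPs of Assumptions 1 and 2 exactly in polynomial time.

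The polynomial has high degree, and we report no computations. Our cuts use the sign variables of the ReLU lifting, so Theorem 1 is not a bound for the algorithm of Deng and Xie (2024) itself. We leave two questions open. Can discontinuous terms be allowed to involve arbitrarily many variables? Can scenario-wise ReLU multipliers with comparably few breakpoints certify the same lower bounds?

## Appendix A. Proofs

We use the following facts from Grötschel et al. (1988, Chapter 6). Suppose that a polyhedron is defined by inequalities that each have polynomial encoding length. Then its vertices have polynomial encoding length. Given a strong separation oracle, one can in oracle-polynomial time find a point of the polyhedron or prove it empty, optimize a linear function over it, and compute its affine hull. Every 0/1 polytope has a description of this kind.

By LP duality, a convex term is the maximum of affine functions of polynomial encoding length. One that is active at a given rational point can be found in polynomial time.

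### A.1. Proof of Proposition 1

Absorb the probabilities into the terms, and treat $c^\top x$ as a convex term.

Let $g$ be a local term. The function $(x,w)\mapsto g(w)+\rho\|w-x\|_1$ is submodular, because $|w_i-x_i|$ is. Applying its submodular inequality at two minimizers shows that $g^\rho$ is submodular. It is also finite and continuous.

For one pair $(P_j,\ell_j)$ of $g$, the epigraph of $x\mapsto\min_{w\in P_j}\{\ell_j(w)+\rho\|w-x\|_1\}$ is

$$\operatorname{conv}\{(w,\ell_j(w)):w\text{ a vertex of }P_j\}+\operatorname{epi}(\rho\|\cdot\|_1).$$

This set lies in dimension at most $k+1$, so its facets can be listed in polynomial time. Hence $g^\rho$ is a minimum of maxima of polynomially many affine functions of at most $k$ variables. It is affine on each region cut out by their pairwise differences. These regions can be listed in polynomial time, so $g^\rho$ is a listed term.

It remains to choose $\rho$. Give each local term its own copy $w^t$ of its variables, and select one piece for every listed and local term. For this selection, the penalized problem is an LP with objective $\theta+\rho\omega$. Here $\theta$ bounds the total cost from above, and $\omega$ bounds from above the total $\ell_1$ distance of the copies from $x$.

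The feasible polyhedron of this LP is pointed and does not depend on $\rho$. So we can compute an integer $D$ of polynomial encoding length, valid for all selections, such that every vertex has $|\theta|\le D$ and either $\omega=0$ or $\omega\ge1/D$. Points with $\omega=0$ are feasible for (1), and they form a face of the polyhedron. In particular, $v^*\le D$.

For $\rho=2D^2$, a vertex with $\omega>0$ has value at least $D\ge v^*$. Thus the penalized optimum equals $v^*$. For $\rho=2D^2+1$, every minimizer therefore has $\omega=0$ and solves (1). Rescaling $\mathcal B$ to $[0,1]^n$ preserves submodularity. □

### A.2. Proof of Proposition 2

Let $f$ be the term to which $R$ belongs, and write $a=a_R$. Define

$$\Delta(x,x')=f(x)+f(x')-f(x\wedge x')-f(x\vee x')\ge0.$$

Near the relative interior of $R$, the term $f$ is an affine function plus $\min\{a^\top x-b_R,0\}$. Affine functions contribute nothing to $\Delta$.

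Suppose that $a_i>0>a_j$. Starting from a relative interior point of $R$, obtain $x$ by adding $\epsilon/a_i$ to coordinate $i$, and $x'$ by adding $\epsilon/|a_j|$ to coordinate $j$. For small $\epsilon>0$ we get $\Delta(x,x')=-\epsilon$, a contradiction. So we may assume that $a\ge0$.

By continuity, it suffices to prove (3) for $w,w'$ in the relative interior of $R$. Let $d=(w-w')^+$ and $d'=(w'-w)^+$. Since $a^\top w=a^\top w'$,

$$a^\top d=a^\top d'=\tfrac12\sum_ia_i|w_i-w'_i|.$$

Divide the rectangle $\{w\wedge w'+\alpha d+\beta d':\alpha,\beta\in[0,1]\}$ into $L^2$ equal rectangles. Associate with each the value of $\Delta$ at the two corners other than its least and greatest. The vectors $d$ and $d'$ have disjoint supports, so these nonnegative values telescope to $\Delta(w,w')$.

Exactly $L$ of the small rectangles have these two corners on the segment $[w,w']$. For large $L$, they lie in the neighborhood where the local formula for $f$ holds. On each of them, $\min\{a^\top x-b_R,0\}$ equals $-a^\top d/L$ at the least corner and zero at the other three. Each therefore contributes $a^\top d/L$, and $\Delta(w,w')\ge a^\top d$.

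All other terms of $F$ are submodular. Hence

$$a^\top d\le F(w)+F(w')-F(w\wedge w')-F(w\vee w')\le F(w)+F(w')-2v^*.\qquad\square$$

### A.3. Proof of Lemma 1

Consider a listed term $f$. The pieces used in $F_K$ cover a dense subset of $K$. They are closed, so they cover $K$. This gives $F\le F_K$ on $K$.

Let $P$ be one of these pieces, with affine function $\ell$. Fix $y$ in the interiors of both $P$ and $K$. For almost every $x\in K$, the segment from $y$ to $x$ changes pieces only by crossing, transversally, the relative interior of an $(n-1)$-dimensional intersection of two pieces.

The slope of $t\mapsto f(y+t(x-y))$ can decrease at such a crossing only if the intersection is a ridge $R$. In that case $R$ meets $K$, and the decrease is $|a_R^\top(x-y)|\le a_R^\top h$. Each ridge is crossed at most once. Therefore

$$f(x)\ge\ell(x)-\sum_{R\text{ of }f:\ R\cap K\ne\emptyset}a_R^\top h.$$

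By continuity this holds on all of $K$. Take the maximum over $P$ and sum over the terms. □

### A.4. Proof of Proposition 3

Each return to Step 2 removes at least one ridge from those meeting $K$. So there are at most $m+1$ rounds. Each round adds one convex constraint, whose linear inequalities have polynomial encoding length and can be separated in polynomial time. Thus all intersection tests, interior tests and minimizations take polynomial time.

By Lemma 1 and induction, every $K'$ contains $\{x\in C:F(x)\le u\}$. If $G(C)<u$, this set has nonempty interior, so the algorithm does not fail.

At termination we have $e(K)=e$ and $F\le F_K\le u+e$ on $K'$. In particular, $G(C)\le\widetilde G\le u+e$. If $G(C)>u$, this already gives $\widetilde G\le G(C)+e$. Otherwise a minimizer of $F$ over $C$ lies in $K'$, and Lemma 1 gives the same bound. □

### A.5. Proof of Proposition 4

(i) A coarse cell on which the evaluation fails has value at least $v+2M$. It contains some $C^p\in\mathcal D$, whose value is no smaller.

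(ii) By Proposition 3, some $\widehat C^r$ has $G(\widehat C^r)\le v+M/(2n^2)$. It is a union of cells of the current grid, and one of them contains a minimizer of $F$ over $\widehat C^r$. That cell lies in the box of a run, and hence between $C^0$ and $C^\mu$.

(iii) At $z(C^p)$, the left side of (4) equals $\widetilde G_r$, where $\pi(C^p)=\widehat C^r$. This exceeds the right side, because the outcome was not *witness*. The point $\hat z$ is a convex combination of these vectors, so it violates (4).

Now take $C\in\mathcal D$ with $G(C)\le v$. Write $\xi_r=z_{\iota(r)}(C)$ and $\widehat C=\pi(C)$. By maximality of the chain, $C^0\le C\le C^\mu$.

For $p=p(r)$, the cell $(C\wedge C^p)\vee C^{p-1}$ belongs to $\mathcal D$ and lies between $C^{p-1}$ and $C^p$. By maximality, it equals $C^p$ if $\xi_r=1$ and $C^{p-1}$ if $\xi_r=0$. The map $\pi$ preserves $\wedge$ and $\vee$. So $(\widehat C\wedge\widehat C^r)\vee\widehat C^{r-1}$ equals $\widehat C^r$ or $\widehat C^{r-1}$ accordingly. Submodularity on the coarse grid gives

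$$G(\widehat C\wedge\widehat C^r)-G(\widehat C\wedge\widehat C^{r-1})\ge\xi_r\big(G(\widehat C^r)-G(\widehat C^{r-1})\big).$$

Set $\xi_0=1$ and $\xi_{\nu+1}=0$. Summing over $r\in[\nu]$ yields

$$v\ge G(C)\ge G(\widehat C)\ge\sum_{r=0}^\nu(\xi_r-\xi_{r+1})\,G(\widehat C^r).$$

The left side of (4) at $z(C)$ is the last sum with $\widetilde G_r$ in place of $G(\widehat C^r)$. Each coefficient lies in $\{-1,0,1\}$, and each error is at most $\delta M$. So the left side is at most $v+(\bar\nu+1)\delta M=v+M/(2n^2)$. □

### A.6. Proof of Proposition 5

Consider one refinement, with error $e>\delta M$ and polytope $K'$. Let $[x^-,x^+]$ be the box of the run. Let $h^-$ and $h^+$ be the side lengths of its first and last cells. Let $\gamma$ be the maximum found by the breakpoint rule.

Take any ridge $R$ that meets $K'$. If the cells of the run were strictly below its hyperplane, then $x^+$ would be too. Since $a_R\ge0$, so would the whole box, which is impossible. Likewise, the cells are not strictly above it. So the first and last cells both meet the hyperplane, and

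$$a_R^\top(x^+-h^+)\le b_R\le a_R^\top(x^-+h^-).$$

It follows that

$$a_R^\top(x^+-x^-)\le a_R^\top(h^-+h^+)\le2n\gamma.\tag{6}$$

The coarse cell lies in the box. Summing (6) over the ridges that meet $K'$ therefore gives $\delta M<e\le2mn\gamma$.

Now let $(R,i,I)$ be the selected triple, so that $\gamma=a_{R,i}|I|>0$. Choose $w\in R\cap K'$. By Proposition 3 and $v\le v^*$,

$$F(w)-v^*\le2M+e\le\frac{3e}\delta\le\frac{6mn}\delta\,a_{R,i}|I|.\tag{7}$$

By (6), $x_i^+-x_i^-\le2n|I|$. Hence every point of $I$ is within distance $2n|I|$ of $w_i$.

Group the refinements by $R$, $i$ and the length $\lambda=|I|$. Take two refinements in one group, with points $w$ and $w'$. Inequalities (3) and (7) give $|w_i-w'_i|\le24mn\lambda/\delta$. So all intervals in the group lie in a window of length

$$(24mn/\delta+4n)\lambda\le28mn\lambda/\delta.$$

They are dyadic intervals of length $\lambda$, and no interval is bisected twice. Each group therefore has at most $28mn/\delta$ members.

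Finally, $\lambda=2^{-j}$ for some $j\ge1$, and $\lambda\ge\gamma/\bar a>\delta\eta/(2mn\bar a)$. This leaves at most $\lceil\log_2(2+2mn\bar a/(\delta\eta))\rceil$ possible lengths. There are $mn$ pairs $(R,i)$, and the bound follows. □

### A.7. Proof of Proposition 6

*Running time.* The algorithm restarts at most $J(\eta)$ times. So the grid has polynomially many breakpoints, each of polynomial encoding length. Between restarts, Step 3 is executed at most $1+\log_2(M_0/\eta)$ times, each time for polynomially many quadruples.

The set (5) is a 0/1 polytope. Until Algorithm 2 returns something other than a cut, Proposition 4(iii) shows that its answers are those of a strong separation oracle for (5). The encoding length of each cut is bounded by a polynomial that does not depend on the query point. So in polynomial time the ellipsoid method is interrupted, proves (5) empty, or finds a point of (5). In the last case we call Algorithm 2 at that point, where it cannot return a cut. One of the four events therefore occurs in polynomial time.

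*The answer "$v^*>v$" is correct.* A quadruple is excluded only when (5) is empty. So no cell with $G(C)\le v$ ever leaves $\mathcal D$, and $\mathcal D=\emptyset$ implies $v^*>v$.

*The answer "$v^*\le v+\eta$" is correct.* Suppose that $v^*>v+\eta$. We show that this answer is never returned. By Proposition 5, the limit $J(\eta)$ is never exceeded.

Let $H=G-v$, so that $H>\eta$ on all cells. We claim that $H\le M$ on $\mathcal D$ whenever Step 3 begins. This holds after Step 2. While it holds, Proposition 4(i) rules out an abort.

Suppose that Step 3 is completed, and let $C$ be a surviving cell. For all $i,j\in[n]$, the quadruple $(i,C_i,j,C_j)$ was not excluded, so it produced a witness. By Proposition 4(ii), there are cells $E^{ij}$ with

$$E^{ij}_i\ge C_i,\qquad E^{ij}_j\le C_j,\qquad H(E^{ij})\le\frac M{2n^2}.$$

For each $i$, the cell $\bigwedge_jE^{ij}$ is at most $C$ and agrees with $C$ in coordinate $i$. Hence

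$$C=\bigvee_{i\in[n]}\bigwedge_{j\in[n]}E^{ij}.$$

The function $H$ is submodular and nonnegative. So both $H(E\wedge E')$ and $H(E\vee E')$ are at most $H(E)+H(E')$. It follows that $H(C)\le n^2\cdot M/(2n^2)=M/2$, which proves the claim.

The same bound shows that no cell survives a completed Step 3 with $M/2\le\eta$. The algorithm therefore stops in Step 4. □

### A.8. Proof of Theorem 1

By Proposition 1, it suffices to solve (2).

Select one piece of each listed term and one active affine function of each convex term. Each selection defines a polytope on which $F$ is affine, and these polytopes cover $[0,1]^n$. Let $V$ be the set of all their vertices. We can compute an integer $D$ of polynomial encoding length such that $|F|\le D$, and such that the coordinates and $F$-values of all points of $V$ have denominators at most $D$. In particular, $v^*$ has denominator at most $D$.

Maintain an interval $(v^-,v^+]$ containing $v^*$, starting from $(-D-1,D]$. Call Algorithm 3 with $v=(v^-+v^+)/2$ and $\eta=(v^+-v^-)/4$. Either answer reduces the interval to at most three quarters of its length. After $O(\log D)$ calls, the length is below $1/(2D^2)$. Then $v^*$ is the only rational in the interval with denominator at most $D$, and continued fractions recover it in polynomial time.

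To obtain a solution, let $x^\circ$ minimize $(F(x),x_1,\dots,x_n)$ lexicographically over $V$. Set $\kappa=1/(4D^2)$ and

$$F^{(i)}(x)=F(x)+\sum_{j\le i}\kappa^jx_j,\qquad i=0,\dots,n.$$

Each $F^{(i)}$ attains its minimum in $V$. Two distinct rationals with denominators at most $D$ differ by at least $D^{-2}$, and $\sum_{j>j_0}\kappa^j<\kappa^{j_0}D^{-2}$ for every $j_0\ge0$. So $x^\circ$ minimizes every $F^{(i)}$.

Each $F^{(i)}$ has the form (2) and polynomial encoding length, so we can compute its minimum exactly. Then

$$x_i^\circ=\kappa^{-i}\big(\min F^{(i)}-\min F^{(i-1)}\big).\qquad\square$$

### A.9. Proof of Theorem 2

Let $\psi_j$ be the piecewise linear interpolant of $x^2$ at the multiples of $2^{-j}$ in $[0,1]$. It is convex and nondecreasing. We have $\psi_0(x)=x$ and

$$\psi_j(x)=\min\{x-\tfrac14+\tfrac14\psi_{j-1}(u):\ |2x-1|\le u\le1\}.$$

So $\psi_j$ is the value function of an LP of size polynomial in $j$.

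For $j\ge1$, let $\varphi_j=4^j(\psi_{j-1}-\psi_j)$. This sawtooth equals $0$ at even multiples of $2^{-j}$ and $1$ at odd multiples, and it is affine in between. Thus $\varphi_{j+1}=\min\{2\varphi_j,2-2\varphi_j\}$. Rearranging gives

$$-\psi_{j+1}=g_j-\tfrac32\psi_j-\tfrac12\psi_{j-1},\qquad\text{where }g_j=\min\{\psi_{j-1},\ \psi_j+\tfrac12\,4^{-j}\}.\tag{8}$$

Also let $g_0=-\psi_1=\min\{-x/2,(1-3x)/2\}$. By (8) and induction, $-\psi_j$ is a linear function plus a nonnegative combination of $g_0,\dots,g_{j-1}$. The coefficients have $O(j)$ bits.

Each $g_j$ is the minimum of two LP value functions $\theta_1,\theta_2$ that differ by at most $2$. So it has a formulation with one binary variable:

$$g_j(x)=\min\{\theta:\ \theta\ge\theta_1(x)-2y,\ \theta\ge\theta_2(x)-2(1-y),\ y\in\{0,1\}\}.$$

We reduce from Partition. Given positive integers $d_1,\dots,d_r$, it asks whether $\sum_jd_j\sigma_j=0$ for some $\sigma\in\{-1,1\}^r$. For $x\in[0,1-2^{-r}]$, define

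$$\sigma_j(x)=2^{r-j}\big(\varphi_j(x+2^{-r})-\varphi_j(x)\big),\qquad\Phi(x)=\varphi_{r+1}(x)+\Big|\sum_{j\in[r]}d_j\sigma_j(x)\Big|.$$

The first summand of $\Phi$ is nonnegative and vanishes exactly at the multiples of $2^{-r}$. At such a point, $\sigma_j(x)=1$ if the $j$th binary digit of $x$ is $0$, and $\sigma_j(x)=-1$ otherwise. Hence $\min\Phi\le0$ if and only if the Partition instance has a solution.

It remains to write $\Phi$ in the form (1). We have $\sum_jd_j\sigma_j=U-U'$, where $U$ and $U'$ are nonnegative combinations of the functions $\psi_j(x)$ and $\psi_j(x+2^{-r})$. Therefore

$$\Phi=\big[4^{r+1}\psi_r+2\max\{U,U'\}\big]-\big[4^{r+1}\psi_{r+1}+U+U'\big].$$

The first bracket is the value function of an LP of polynomial size. By (8), the negative of the second bracket is an affine function plus a nonnegative combination of $g_j(x)$ and $g_j(x+2^{-r})$ for $0\le j\le r$.

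So $\Phi$ is a sum of $O(r)$ finite, continuous recourse functions, each with at most one binary variable and with data of polynomial encoding length. Giving them equal probabilities divides $\Phi$ by a positive constant, which does not change the sign of its minimum. □
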